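# How Fair and Fast Can k-Center Be? A Factor-5 Barrier for Deterministic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Representative $k$-Center asks for a summary of $n$ points that (a) meets group quotas and (b) has no small clusters. Angelidakis, Kurpisz, Sering, and Zenklusen gave a deterministic 15-approximation with running time $O(nk^2+k^5)$. The best known lower bound is 3, which already holds for (a) alone.

We show that for fast deterministic algorithms in general metric spaces, the combination is harder than either requirement. Consider deterministic polynomial-time algorithms that evaluate $n^{3/2-\delta}k^{O(1)}$ distances, for a fixed $\delta>0$. Unless P = NP, they cannot

(i) achieve a factor below 5, even with two groups,

(ii) achieve a factor below 4 with a single group, or for uniform Capacitated $k$-Center, or

(iii) improve the two backbone constants 7 and 8, which underlie the factor 15, to constants with sum below 7.

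We also show that every deterministic polynomial-time $\alpha$-approximation yields one with factor $\alpha+2$ that evaluates only $O(nk^3)$ distances. Hence, raising the 5 in (i) would rule out all deterministic polynomial-time 3-approximations.

## 1. Introduction

A clustering is a useful summary of a data set only if its centers give a faithful picture of the data. Two common ways to enforce this are to require

(a) that each demographic group supplies a prescribed number of centers, and

(b) that each center stands for sufficiently many points.

Summaries are needed most when the data set is too large to compare all pairs of points. One therefore looks for algorithms whose running time is linear, or close to linear, in the number of points.

For the $k$-Center objective with only one of the two requirements, this speed is free: deterministic algorithms that are linear in the number of points attain the best factor possible in polynomial time. We show that, unless P = NP, such algorithms must do strictly worse when both requirements are present.

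### 1.1. Towards a lower bound for fast algorithms

The algorithm of Gonzalez (1985) is a deterministic 2-approximation for $k$-Center with running time $O(nk)$. Requirement (a) leads to *Representative $k$-Center*, studied by Kleindessner, Awasthi, and Morgenstern (2019). Jones, Nguyen, and Nguyen (2020) gave a 3-approximation for it in time $O(nk)$. Building on Chuzhoy et al. (2005), Thejaswi (2026) showed that any smaller factor is NP-hard, even for two groups with positive quotas. Requirement (b) leads to *Private $k$-Center*, for which Angelidakis, Kurpisz, Sering, and Zenklusen (2022) obtained the optimal factor 2 in time $O(nk^2)$. The same authors introduced the combined problem.

**Definition 1.1** (Priv-Rep-kC). An instance consists of a metric space $(X,d)$ on $n$ points, a partition of $X$ into groups $X_1,\dots,X_\gamma$, integers $k,L\ge1$, and integer quotas $0\le a_i\le b_i$. A solution is a set $C\subseteq X$ of at most $k$ centers and a map $\phi:X\to C$, such that $a_i\le|C\cap X_i|\le b_i$ for all $i$ and every cluster $\phi^{-1}(c)$ has at least $L$ points. One minimizes the radius $\max_x d(x,\phi(x))$.

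Their main result is a deterministic 15-approximation in time $O(nk^2+k^5)$. To our knowledge, no lower bound above the inherited factor 3 was known, even for algorithms of this speed.

There are two standard routes to lower bounds. The first is an NP-hardness reduction. The one closest to ours is due to Cygan, Hajiaghayi, and Khuller (2012), who obtain a factor of 3 for $k$-Center with non-uniform capacities. We borrow their way of encoding an exact cover by the sets that receive an additional center.

The second route is an adversary that chooses distances as they are requested. Chang (2016) used it for metric 1-median, Narayanan (2018) for 1-center with outliers, Bateni et al. (2023) for dynamic clustering, and Costa and Farokhnejad (2025) for $k$-median. From this line of work we take the idea of making frequently inspected points poor centers.

For Priv-Rep-kC, an adversary alone cannot get past 3 once $O(nk^3)$ queries are allowed (see Theorem 1.5). We get to 5 by running an adversary inside an NP-hardness reduction.

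### 1.2. Our results

Algorithms access the metric by querying distances between pairs of points, and the rest of the input is given explicitly. An algorithm has *query exponent below $\theta$* if it makes $O(n^{\theta-\delta}k^c)$ queries for some constants $\delta>0$ and $c$. Every algorithm with running time $n\,(k\log n)^{O(1)}$, including the 15-approximation, has query exponent below $3/2$.

**Theorem 1.2.** *Unless* P = NP*, no deterministic polynomial-time algorithm with query exponent below $3/2$ approximates Priv-Rep-kC within a factor smaller than 5. This holds even for two groups with $a_i=b_i\ge1$. It also holds if the returned clusters only need $(1-\varepsilon)L$ points, where $\varepsilon>0$ depends only on $\delta$.*

A factor of 4 persists with almost quadratically many queries, and also without groups. In *uniform Capacitated $k$-Center*, there are no groups and all clusters have a common upper bound on their size. The best lower bound we know of for that problem is 2.

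**Theorem 1.3.** *Unless* P = NP*, no deterministic polynomial-time algorithm achieves a factor smaller than 4*

*(i) for Priv-Rep-kC with two groups, with query exponent below $2$;*

*(ii) for Priv-Rep-kC with one group and $a_1=b_1=k$, with query exponent below $3/2$;*

*(iii) for uniform Capacitated $k$-Center, with query exponent below $3/2$, even if a point may be opened several times.*

The factor 15 is the sum of the parameters of a $(7,8)$-*backbone scheme* (Angelidakis et al., 2022, Theorem 2.4), a notion that we recall in Section 1.3. We bound both parameters from below.

**Theorem 1.4.** *Consider a deterministic $(\alpha,\beta)$-backbone scheme.*

*(i) If its query exponent is below $2$, then $\beta\ge3$.*

*(ii) If it runs in polynomial time and its query exponent is below $3/2$, then $\alpha\ge4$ unless* P = NP*.*

Our last result shows how much room there is to strengthen Theorem 1.2.

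**Theorem 1.5.** *The following hold for Priv-Rep-kC with any number of groups.*

*(i) There is a deterministic 3-approximation with $O(nk^3)$ queries and running time $k^{O(k)}n$.*

*(ii) No deterministic algorithm with query exponent below $2$ achieves a factor smaller than 3, whatever its running time.*

*(iii) Every deterministic polynomial-time $\alpha$-approximation yields a deterministic polynomial-time $(\alpha+2)$-approximation with $O(nk^3)$ queries.*

If P = NP, then (iii) applies with $\alpha=1$, so the complexity assumption in Theorem 1.2 is necessary. Moreover, replacing 5 by a larger constant in Theorem 1.2 would exclude deterministic polynomial-time 3-approximations that read the entire metric.

We do not give a 5-approximation. Whether a lower bound above 3 holds for randomized algorithms, or for algorithms that read all distances, also remains open.

### 1.3. Basic terminology and notation

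All instances are assumed to be feasible, and $r^*$ denotes the optimal radius. A clustering is *private* if all its clusters have at least $L$ points. A set of at most $k$ centers is *representative* if it meets the quotas.

The following notions are from Angelidakis et al. (2022). A *backbone* is a set $\Pi$ of at most $k$ points with integer multiplicities $\eta_\pi\ge1$. It is a *$(\rho,L)$-backbone* if $X$ can be assigned to $\Pi$ within distance $\rho$ so that each $\pi$ receives at least $\eta_\pi L$ points. A center set is a *$\Delta$-realization* of it if the centers can be assigned to $\Pi$ within distance $\Delta$ so that each $\pi$ receives between 1 and $\eta_\pi$ of them.

We call an algorithm an *$(\alpha,\beta)$-backbone scheme* if, given $(X,d,k,L)$, it lists $k^{O(1)}$ backbones with the following property. For every private clustering with at most $k$ centers and radius at most $r$, its centers are a $\beta r$-realization of some listed $(\alpha r,L)$-backbone.

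We reduce from *Exact Cover by 3-Sets*, which is NP-complete (Garey and Johnson, 1979). Given a set $U$ of $3m$ elements and a family $\mathcal S$ of triples in $U$, possibly with repetitions, it asks for $m$ pairwise disjoint members of $\mathcal S$.

## 2. Overview of our approach

We simulate the clustering algorithm and answer its queries without knowing an exact cover. If a cover exists, the answers turn out to be consistent with a metric of optimal radius at most 1, whose centers lie among the points that the algorithm has hardly inspected. Therefore the algorithm must return a clustering of radius below 5. The points that it has inspected closely are such poor centers that this clustering reveals an exact cover.

The main difficulty is that the hidden solution has to cover the closely inspected points as well. They must be given neighbors at distance 1, and the algorithm can go on to inspect those neighbors. We resolve this by letting distances depend on the order in which points are inspected.

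**Modes.** One construction proves all our lower bounds. It has three modes, and $\mu+1$ is the resulting bound on the approximation factor.

| Mode | $\theta$ | $\mu$ | Element blocks | Groups |
|---|---|---|---|---|
| I | $3/2$ | 4 | one in total | two |
| II | $2$ | 3 | one in total | two |
| III | $3/2$ | 3 | one per element | one |

**Parameters.** Fix an algorithm that makes $O(n^{\theta-\delta}k^c)$ queries, where we may assume $\delta\le1/4$. Let $p\ge4/\delta$ be the smallest such even integer, and put
$$t=2p+3,\qquad \varepsilon=\frac1{12(t+2)}.$$
The point set is partitioned into *blocks*: a *set block* $W_s$ for each $s\in\mathcal S$, and *element blocks* as in the table. Let $N$ be the number of blocks. For a sufficiently large integer constant $c'$, put
$$k=tN+m,\qquad h=k^{c'},\qquad M=h^p,\qquad L=2kM/\varepsilon .$$

**Points.** There are four kinds of points.

- Every block contains $tL$ *ballast points* and $M$ *guards*.
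- Every set block contains $M$ *candidates*.
- For every $e\in U$ there is a set $P_e$ of $L/3+M$ *element points*. In Modes I and II, all sets $P_e$ lie in the single element block. In Mode III, each lies in its own block.

In Modes I and II, the set blocks form one group with exact quota $t|\mathcal S|+m$, and the element block forms the other with exact quota $t$. In Mode III, the only group has exact quota $k$.

We have $n=kL+(N+|\mathcal S|+3m)M$, and so
$$kL\le n<(k+1)L. \tag{1}$$
In particular, the instance is feasible and $n=O(k^2M)$. The algorithm makes at most $k^{O(1)}M^\theta/h^4$ queries. Since $\theta-\delta\ge1$, this remains true if we append $nk^{O(1)}$ further queries. We choose $c'$ so large that $h\ge100k$, that $n\le hM$, and that the total number of queries is at most
$$q:=M^\theta/h^3 .$$

**Building blocks.** Section 3 describes a polynomial-time adversary that answers queries with integers. It has the following three properties.

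**Lemma 2.1** (consistency). *At any time, some metric on $X$ agrees with all answers given so far.*

**Lemma 2.2** (planting). *Suppose that at most $q$ pairs have been answered, and let $\mathcal T\subseteq\mathcal S$ be an exact cover. Then some metric that agrees with all answers admits a private clustering of radius 1. This clustering has $t+1$ centers in $W_s$ for each $s\in\mathcal T$, and $t$ centers in every other block. In Mode III, its clusters have at most $L+2M$ points.*

**Lemma 2.3** (recovery). *Suppose that at most $q$ pairs have been answered, including all pairs that contain one of the points $x_1,\dots,x_k$. These points need not be distinct. In Modes I and II, suppose that exactly $t$ of them lie in the element block.*

*Let $V_1,\dots,V_k$ be disjoint sets of at least $(1-\varepsilon)L$ points each, such that all answers between $x_i$ and $V_i$ are at most $\mu$. Then the triples $s$ for which $W_s$ contains more than $t$ of the $x_i$, counted with multiplicity, form an exact cover.*

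These lemmas lead to the following reduction.

> **Algorithm 1.** Deciding Exact Cover by 3-Sets.
>
> 1. Build the point set and run the clustering algorithm against the adversary.
> 2. Query all pairs that contain a returned center.
> 3. Accept if the triples whose blocks contain more than $t$ centers form an exact cover.

*Proof of Theorems 1.2 and 1.3.* Use Mode I for Theorem 1.2, Mode II for Theorem 1.3(i), and Mode III for Theorem 1.3(ii). Suppose that the clustering algorithm has a factor smaller than $\mu+1$.

By Lemma 2.1, every prefix of the simulation is a prefix of a run on a valid instance, so the bounds on time and queries apply. As $n$ is polynomial in $|\mathcal S|+m$, Algorithm 1 runs in polynomial time. It accepts only if an exact cover exists.

Conversely, suppose that one exists. Apply Lemma 2.2 after Step 2 to obtain a metric with $r^*\le1$. Being deterministic, the clustering algorithm has the same run and output on this metric as in the simulation. Its radius is therefore below $\mu+1$, and hence at most $\mu$, as all answers are integers. By Lemma 2.3, Algorithm 1 accepts. This only requires the returned clusters to have $(1-\varepsilon)L$ points.

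For Theorem 1.3(iii), use Mode III with capacity $L+2M$, which the planted clustering respects. Pad the returned solution with empty clusters until there are $k$. By (1), each of these $k$ clusters has at least
$$kL-(k-1)(L+2M)\ge L-2kM=(1-\varepsilon)L$$
points. So no padding took place, and the same argument applies. □

**Organization of remaining sections.** Sections 3, 4, and 5 prove Lemmas 2.1, 2.2, and 2.3, respectively. Section 6 treats backbones, and Section 7 proves Theorem 1.5.

## 3. Answering queries consistently

Let $W$ be a block and $y\notin W$. We say that $y$ is *linked* to $W$ if

- $W=W_s$ and $y\in P_e$ for some $e\in s$, or
- $W$ is an element block and $y$ is a candidate.

We say that $y$ is *remote* from $W$ if it is a ballast point or an element point and is not linked to $W$. Guards are never linked or remote.

Two points are *partners* if their pair has been answered, and $\deg(x)$ is the number of partners of $x$. Every point starts out *fresh* and may later become *exposed*. An exposed point may in addition become *anchored*. These changes are permanent. They are governed by the integer thresholds
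$$D=M^{\theta-1}/h^2\quad\text{and}\quad B=M/h,$$
which satisfy $D\le M/h^2<B$.

> **Algorithm 2.** The adversary.
>
> A repeated query receives its earlier answer. A new pair of distinct points is answered by the first rule that applies.
>
> **(R1)** The points lie in the same block. Answer 1 if one is anchored and the other is a fresh guard. Otherwise answer 2.
>
> **(R2)** One point, in block $W$, is exposed, and the other point $y$ is fresh. Answer $\mu+1$ if $y$ is remote from $W$, answer 3 if $y$ is linked to $W$, and answer $\mu$ otherwise.
>
> **(R3)** Both are fresh element points. Answer 2.
>
> **(R4)** Answer $\mu$.
>
> After each answer, points of degree at least $D$ become exposed, and points of degree at least $B$ become anchored. When $x$ becomes anchored, every point whose pair with $x$ was answered by (R3) becomes exposed.

Rule (R3) is used only in Mode III. We call two points *early partners* if both were fresh when their pair was answered. A point acquires at most $D$ partners while it is fresh, so it has at most $D$ early partners.

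**Observation 3.1.** *After at most $q$ answers, at most $M/4$ points are exposed.*

*Proof.* At most $2q/D=2M/h$ points reach degree $D$. In Mode III, anchoring exposes at most $(2q/B)D=2M/h^4$ further points. □

The next lemma is where the order of exposure matters.

**Lemma 3.2.** *Suppose that $xg$ was answered with 1, and let $w$ lie outside the block of $x$ and $g$. If $wx$ and $wg$ have both been answered with values other than $\mu$, then these values are equal.*

*Proof.* Let $\tau$ be the time at which $xg$ was answered. Name the points so that $x$ was anchored and $g$ was a fresh guard at that time. As $g$ is a guard, the answer for $wg$ can differ from $\mu$ only through (R2), with $g$ exposed and $w$ fresh. That answer was thus given after $\tau$, so $w$ was fresh at time $\tau$.

Suppose that $x$ was fresh when $wx$ was answered. This was before $\tau$, so $w$ was fresh too. As the answer is not $\mu$, it came from (R3). But then $w$ was exposed when $x$ became anchored, before $\tau$, a contradiction.

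Hence $x$ was exposed when $wx$ was answered. As the answer is not $\mu$, it came from (R2) with $w$ fresh. The value of (R2) depends only on the fresh point and on the block of the exposed point, so the two answers agree. □

We verify triangle inequalities with the following criterion. A *unit pair* is a pair with value 1.

**Lemma 3.3.** *A symmetric function $d$ on pairs of distinct points defines a metric if*

*(M1) values between different blocks lie in $\{\mu-1,\mu,\mu+1\}$;*

*(M2) values within a block lie in $\{1,2,3\}$, and every such pair with value 3 has an endpoint that lies in no unit pair; and*

*(M3) $|d(w,x)-d(w,y)|\le1$ for every unit pair $xy$ and every $w$ outside its block.*

*Proof.* For a triangle that meets three blocks, use $\mu+1\le2(\mu-1)$. Within one block, the only possible violation is $3>1+1$, which (M2) excludes. Finally, let $x,y$ share a block that does not contain $w$. Then $d(x,y)\le3<d(x,w)+d(w,y)$. Also $|d(w,x)-d(w,y)|\le d(x,y)$, by (M3) if $d(x,y)=1$ and by (M1) otherwise. □

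*Proof of Lemma 2.1.* Give unanswered pairs the value 2 within blocks and $\mu$ between blocks. Conditions (M1) and (M2) are immediate. Condition (M3) follows from (M1) if one of the two values is $\mu$, and from Lemma 3.2 otherwise. □

## 4. Planting a good clustering

We use the standard one-point extension of a metric (Katětov, 1988).

**Lemma 4.1.** *Let $(X',d)$ be a finite metric space, let $\emptyset\ne E\subseteq X'$, and let $f:E\to\mathbb R_{>0}$ satisfy*
$$|f(x)-f(y)|\le d(x,y)\le f(x)+f(y)\qquad\text{for all }x,y\in E. \tag{2}$$
*Then $d$ extends to a metric with one new point, whose distance to each $x\in E$ is $f(x)$.*

*Proof.* Let the new point have distance $F(z)=\min_{x\in E}(f(x)+d(x,z))$ from $z\in X'$. The function $F$ is positive and 1-Lipschitz. It agrees with $f$ on $E$ by the first inequality in (2). The second inequality gives $F(z)+F(z')\ge d(z,z')$. □

*Proof of Lemma 2.2.* Unless stated otherwise, "fresh" refers to the state after the last answer. A fresh point was thus fresh throughout.

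**Step 1: selecting one candidate per triple of the cover.** Let the *weight* of a candidate be the sum of the degrees of its early partners. Each point has at most $D$ early partners, so the weights sum to at most $2qD$.

For each $s\in\mathcal T$ in turn, select a fresh candidate $c_s\in W_s$ that is not a partner of a previously selected one. At least $M-M/4-mD\ge M/2$ candidates are eligible, so we can select one of weight at most $4qD/M$.

Call a point *bad* if it is exposed or is a partner of some $c_s$. In Mode I, also call it bad if it is

- an early partner of a partner of some $c_s$, or
- a partner of an early partner of some $c_s$.

The first two conditions account for at most $M/4+mD\le M/2$ points. In Mode I we have $\theta=3/2$, so the other two account for at most
$$mD^2+\frac{4mqD}{M}=\frac{mM}{h^4}+\frac{4mM}{h^5}\le\frac M2$$
points. Hence each $P_e$ contains at least $L/3$ points that are not bad.

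For $s\in\mathcal T$, let $Y_s$ consist of $L/3$ such points from each $P_e$ with $e\in s$. The sets $Y_s$ are disjoint and have size $L$. Let $Y$ be their union. Its points are fresh element points, so none of them has received the answer 1.

**Step 2: selecting guards.** Fix a block. It contains at least $M/2$ fresh guards. Each point $x$ of the block has received the answer 2 with at most $B$ of them, since this can only happen before $x$ is anchored.

Choose $t$ distinct fresh guards of the block uniformly at random. The probability that $x$ has the answer 2 with all of them is at most
$$(2B/M)^t=(2/h)^t\le h^{-t/2}<h^{-(p+1)}\le1/n .$$
By a union bound, we can *select* $t$ fresh guards such that no point of the block has the answer 2 with all of them. We do this in every block.

**Step 3: a first metric.** Let $d_0$ agree with all answers. An unanswered pair within a block gets the value

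- 1 if one endpoint is a selected guard and the other is not in $Y$,
- 3 if exactly one endpoint is in $Y$, and
- 2 otherwise.

An unanswered pair between blocks gets the value

- 2 if both endpoints are in $Y$, which happens only in Mode III,
- 3 if one endpoint is in $Y_s$ and the other is in $W_s$, for some $s\in\mathcal T$, and
- $\mu$ otherwise.

We record three consequences of the definitions. No point of $Y$ lies in a unit pair. Any two points of $Y$ have distance 2. Finally,
$$d_0(w,y)\in\{3,\mu\}\qquad\text{for }w\in W_s,\ y\in Y_s, \tag{3}$$
and this value is 3 unless $w$ and $y$ are early partners.

Conditions (M1) and (M2) clearly hold. For (M3), consider a unit pair $xg$ in a block $W$ and a point $w\notin W$. If $W=W_s$ and $w\in Y_s$, then (3) suffices. Otherwise, since $x,g\notin Y$, each of $wx$ and $wg$ has value $\mu$ if it is unanswered. If $xg$ was answered, (M3) now follows from Lemma 3.2 and (M1). If it was not, then one endpoint is a selected guard. This guard was always fresh, so its distance to $w$ is $\mu$, and (M3) follows from (M1). Thus $d_0$ is a metric.

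**Step 4: moving the selected candidates.** For $s\in\mathcal T$, let $E_s$ consist of $Y_s$ and the partners of $c_s$. No such partner lies in $Y$, and $E_s$ contains no selected candidate. Define $f(y)=1$ for $y\in Y_s$, and $f(w)=d_0(c_s,w)$ for each partner $w$ of $c_s$.

We check (2) with respect to $d_0$. It holds for two partners because $d_0$ is a metric, and for two points of $Y_s$ because their distance is 2. For a partner $w$ and a point $y\in Y_s$, it amounts to $|f(w)-d_0(w,y)|\le1$. Recall that $c_s$ is a fresh candidate. There are four cases.

1. *$w\in W_s$.* Then $f(w)=2$. If $\mu=3$, then $d_0(w,y)=3$ by (3). In Mode I, $y$ is not an early partner of $w$ because it is not bad, so again $d_0(w,y)=3$.
2. *$w\notin W_s$, in Mode II or III.* Then $f(w)=3$ and $d_0(w,y)\in\{2,3,4\}$.
3. *$w$ lies in another set block, in Mode I.* Then $f(w)=4$ and $d_0(w,y)\in\{3,4,5\}$.
4. *$w$ lies in the element block, in Mode I.* Then $d_0(w,y)\in\{2,3\}$. If $w$ was exposed when $wc_s$ was answered, then $f(w)=3$. Otherwise $w$ is an early partner of $c_s$ and $f(w)=4$. In that case $wy$ is unanswered, because $y$ is not bad. As $w\notin Y$, we get $d_0(w,y)=3$.

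For each $s\in\mathcal T$ in turn, delete $c_s$ and insert it again by Lemma 4.1. This changes only distances that involve $c_s$, so (2) remains valid for the other triples. The resulting metric $d$ agrees with all answers and has $d(c_s,y)=1$ for all $y\in Y_s$.

**Step 5: the clustering.** Open all selected candidates and guards, and give $c_s$ the cluster $Y_s\cup\{c_s\}$.

Let $R$ be the set of points of a block that are still unassigned. It contains the ballast of the block, so $|R|\ge tL$. By Step 2, each point of $R$ is within distance 1 of a selected guard. A selected guard has fewer than $D$ partners, so all but at most $tD$ points of $R$ are within distance 1 of all $t$ of them.

Assign the selected guards to themselves, and each other exceptional point to a selected guard within distance 1. This places at most $tD+t\le L$ points. The rest of $R$ can then be distributed so that the $t$ cluster sizes differ by at most one. Each of these clusters has at least $L$ points. In Mode III we have $|R|\le tL+2M$, so each has at most $L+2M$ points. □

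## 5. Recovering an exact cover

Apart from a small set of exceptions, a center can only use the ballast of its own block and a few sets $P_e$. The rest is a counting argument.

*Proof of Lemma 2.3.* Let $J$ consist of all guards, all candidates, all exposed points, and all points that became partners of some $x_i$ while $x_i$ was fresh. Then $|J|\le2NM+M/4+kD\le(2N+1)M$, and so
$$|J|+5M\le kM\le L/6. \tag{4}$$

Let $y\in V_i\setminus J$ lie outside the block of $x_i$. The pair $x_iy$ was answered by (R2), with $x_i$ exposed and $y$ fresh. The answer is at most $\mu$, so $y$ is not remote from the block of $x_i$. Consequently:

- If $x_i\in W_s$, then $V_i\setminus J$ consists of ballast of $W_s$ and points of $\bigcup_{e\in s}P_e$.
- If $x_i$ lies in the block of $e$ in Mode III, then $V_i\setminus J$ consists of ballast of that block and points of $P_e$.

By the choice of $\varepsilon$, any $j\le2t+2$ of the sets $V_i$ together contain more than $(j-\frac16)L$ points. We compare this with the available points, using (4).

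The centers in an element block in Mode III can use at most $tL+L/3+M+|J|\le(t+\frac12)L$ points. So there are at most $t$ of them. In every mode, at least $t|\mathcal S|+m$ centers therefore lie in set blocks.

The centers in one set block can use at most $tL+L+3M+|J|\le(t+\frac76)L$ points. So there are at most $t+1$ of them. Hence at least $m$ set blocks contain exactly $t+1$ centers.

Suppose that two of these blocks belong to intersecting triples. The triples cover at most five elements, so their $2t+2$ centers can use at most
$$2tL+\tfrac53L+5M+|J|\le\left(2t+2-\tfrac16\right)L$$
points, which is too few. Thus the triples are pairwise disjoint. As there are at least $m$ of them, they form an exact cover. □

## 6. Bounding the quality of backbones

*Proof of Theorem 1.4.* In both parts, we ignore the groups and run the scheme against the adversary. We then query all pairs that contain a point of a listed backbone, which adds $nk^{O(1)}$ queries.

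(i) Suppose that $\beta<3$. Use Mode II, and let $\mathcal S$ consist of two copies of each of $m$ disjoint triples. There are $2^m$ exact covers, and $k=t(2m+1)+m$. For each cover $\mathcal T$, Lemma 2.2 gives a metric on which the scheme returns the same list as in the simulation. In this metric, the planted centers are a $\beta$-realization of some listed $(\alpha,L)$-backbone $(\Pi,\eta)$.

All answers between blocks are at least 3 in Mode II. Each planted center is therefore assigned to a point of $\Pi$ in its own block. So the total multiplicity in each block is at least the number of planted centers in it. By (1), we have $\sum_\pi\eta_\pi\le n/L<k+1$, so equality holds in every block.

The backbone thus determines $\mathcal T$, and the list has at least $2^m$ members. For large $m$, this contradicts the bound $k^{O(1)}$.

(ii) Suppose that $\alpha<4$, and use Mode III. For every listed backbone with $\sum_\pi\eta_\pi\ge k$, form an arbitrary multiset of $k$ points that contains each $\pi$ at most $\eta_\pi$ times. Accept if one of these multisets passes Step 3 of Algorithm 1. This takes polynomial time and accepts only if an exact cover exists.

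If one exists, then in the planted metric some listed $(\alpha,L)$-backbone is realized by the $k$ planted centers. Its total multiplicity is at least $k$. The points of its multiset can be given disjoint sets of $L$ points within distance $\alpha$, and so with answers at most 3. By Lemma 2.3, we accept. □

## 7. Clustering with few queries

We first compute a small set into which every representative center set can be moved. This is a variant of the farthest-point method of Gonzalez (1985). Ding (2017) used farthest points in a related way to obtain a 4-approximation for balanced $k$-Center with constant $k$. Enumerating solutions over a short list of centers is also the approach of Goyal and Jaiswal (2021).

**Lemma 7.1.** *With $O(nk^3)$ queries and in time $nk^{O(1)}$, one can deterministically compute a set $K$ of at most $2k^3$ points, and all distances between $K$ and $X$, such that the following holds. For every representative set $C$, one can find in polynomial time, without further queries, an injection $\sigma:C\to K$ such that $\sigma(C)$ is representative and $d(c,\sigma(c))\le2r^*$ for all $c\in C$.*

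*Proof.* Call a point *usable* if its group has $b_i\ge1$, and call a group *optional* if $a_i=0$. At most $k$ groups are not optional. For a usable point $x\notin K$, let $\lambda(x)$ be the least $\rho$ such that the points of $K$ within distance $\rho$ of $x$

(A) include $k$ points of the group of $x$, or

(B) come from at least $k$ different groups, and the group of $x$ is optional.

Put $\lambda(x)=\infty$ if there is no such $\rho$. Starting from $K=\emptyset$, repeatedly add a usable point that maximizes $\lambda$ and query all its distances. Stop after $2k^3$ steps, or when no usable point is left.

We claim that every remaining usable point has $\lambda(x)\le2r^*$. The maximum of $\lambda$ never increases. If the claim fails, there is thus a sequence of $2k^3+1$ points, each with $\lambda>2r^*$ with respect to its predecessors.

Consider the members of this sequence in one optimal cluster. They are pairwise within distance $2r^*$. By (A), at most $k$ of them come from any one group. By (B), they come from at most $k$ optional groups, and hence from at most $2k$ groups. Each optimal cluster thus contains at most $2k^2$ members, a contradiction.

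Given $C$, keep the centers that lie in $K$ and replace the others one at a time. When we replace $c$, there are at most $k-1$ other current centers. If (A) holds for $c$ at radius $\lambda(c)$, take one of its $k$ points that is not a current center. Otherwise (B) holds, and we take one of its points whose group contains no other current center. That group then has exactly one center, which is allowed because the points of $K$ are usable. The group of $c$ has lower quota 0. In both cases the set remains representative. □

*Proof of Theorem 1.5.* (i) Moving the optimal centers by $\sigma$, while keeping their clusters, gives a solution of radius at most $3r^*$ with centers in $K$. For a given set of at most $k$ centers, a private assignment of minimum radius can be computed in time $O(nk^2)$ from the distances between centers and points (Angelidakis et al., 2022, Lemma 3.2). We do this for all $k^{O(k)}$ nonempty representative subsets of $K$ with at most $n/L$ points, and return the best solution.

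(ii) Use Mode II with a single triple, and perform Steps 1 and 2 of Algorithm 1. By Lemma 2.2, the answers agree with a metric that has $r^*\le1$. The returned solution has $t+1$ centers in the set block, which contains only $tL+2M<(t+1)L$ points. One of these centers serves a point of the other block, so the radius is at least 3.

(iii) We may assume $n\ge2$. Consider the pseudometric given by the Fréchet embedding with respect to $K$,
$$d_K(x,y)=\max_{z\in K}|d(z,x)-d(z,y)| .$$
It can be computed without further queries. It satisfies $d_K\le d$, with equality whenever one of the two points lies in $K$.

Let $\ell$ be the least positive value of $d_K$. Run the $\alpha$-approximation on the metric that gives distinct points the distance $\max\{d_K(x,y),\ell/(2\alpha)\}$, and let $(C,\phi)$ be its output. If the optimal radius under $d_K$ is positive, this modification leaves it unchanged. If it is zero, the output has radius at most $\ell/2$, and hence radius zero under $d_K$. In both cases, $d_K(x,\phi(x))\le\alpha r^*$ for all $x$.

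Return the centers $\sigma(C)$ with the assignment $\sigma\circ\phi$. This solution is private and representative. For $c=\phi(x)$, we have
$$d(x,\sigma(c))=d_K(x,\sigma(c))\le d_K(x,c)+d_K(c,\sigma(c))\le(\alpha+2)\,r^*. \qquad\square$$
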